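# A Tree-Refinement Algorithm for Re-Solving a Network Linear Program from a "Warm Start" Basis with Few Wrong Arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a deterministic algorithm that solves a minimum cost flow problem with $m$ arcs and integer data from a given basis, feasible or not, that differs from an optimal basis in at most $k$ arcs. After $O(m\log m)$ preprocessing of a base case, each version of the model that alters $r$ supplies and costs is handled in time

$$(r+1)^2\,\mathrm{poly}(k,L),$$

where $L$ is logarithmic in $m$ and in the magnitude of the data. If $k$ is given, the algorithm finds the exact optimal value, and it finds an optimal flow when the nearby optimal basis is dual nondegenerate. If that basis is also primal nondegenerate, the basis itself is found without knowledge of $k$. For a sequence of nondegenerate problems, each started from the preceding optimal basis, the time per problem after near-linear preprocessing is $\sqrt m\,(r+1)\,\mathrm{poly}(k,L)$. The exponents of $r$ in the first bound and of $m$ in the second are optimal unless the online matrix-vector conjecture fails. The degree in $k$ is large, namely 19.

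## 1. Introduction

This paper concerns repeated runs of a linear programming model with small changes in the data. In practice each run is started from the optimal basis of an earlier run. Freund [12] pointed out that no complexity analysis supported this practice. He supplied a guarantee of another kind, for an interior-point algorithm whose iteration count depends on the numerical infeasibility and duality gap of the starting point. Later analyses of interior-point warm starts, such as [18, 20], also measure error numerically, and each of their iterations processes the whole model.

The natural error of a starting basis is combinatorial: it is the number $k$ of columns that must be replaced. One would like the work to be governed by $k$ rather than by the size of the model. We know of no pivot rule with such a guarantee, short of computing the optimum first. A rule may pass through bases far from both the start and the optimum, and bounds such as those of [2] grow with the dimension.

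We prove such a guarantee for the problem

$$\text{LP:}\qquad \text{minimize } c^Tx\quad \text{s.t.}\quad Ax=b,\quad x\ge 0,$$

where $A$ is the node-arc incidence matrix of a network with $m$ arcs. Let $L$ be the logarithm of a bound on $m$, $\|b\|_1$ and $\|c\|_1$. After near-linear preprocessing, a run that alters $r$ entries of $(b,c)$ takes time

* $(r+1)^2\,\mathrm{poly}(k,L)$ when all runs start from one base case and one basis (Theorem 4.2);
* $\sqrt m\,(r+1)\,\mathrm{poly}(k,L)$ when each run starts from the result of the preceding run (Theorem 4.3).

Both bounds are for finding a nondegenerate optimal basis with $k$ unknown. When $k$ is given, the first also holds for finding the optimal value, with no nondegeneracy assumption. The old and new solutions need not be numerically close. Since one exchange of arcs can alter $\Omega(m)$ flows and reduced costs, the answer is reported as a change to the starting basis.

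The algorithm is not a pivot rule. It partitions the basis tree into a few clusters and summarizes each cluster in a coarse network. There it finds a flow that costs no more than the true optimum and that ignores the constraints of only $\mathrm{poly}(k,L)$ clusters, however many clusters there are. Either this flow has the optimal value, or one of the ignored clusters contains an arc that must leave the basis. Splitting the ignored clusters then reduces a potential function whose initial value is $O(k\log m)$.

The closest earlier results are the following. LP can be solved from scratch in time $m^{1+o(1)}$ for polynomially bounded data [6]. Related methods maintain threshold or approximate answers under insertions only [5] or deletions only [4]. Algorithms that start from predicted flows or dual variables [8, 9] take at least linear time, with bounds that grow with the numerical error. Ramalingam and Reps [16] update shortest paths in time bounded by the number of affected nodes and their incident arcs, which can be far larger than $k$. Eppstein [10] implements a network simplex pivot in $O(\sqrt m)$ time, but does not bound the number of pivots in terms of $k$. Maiti et al. [14] bound the number of entries that must be read to solve a matrix game whose equilibria have small support.

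Several of our tools are borrowed. The clusters are Frederickson's [11], and the $\sqrt m$ pricing table follows [10, 11]. Arguing that each round captures part of an unknown optimal basis is Clarkson's idea [7]. The inner loop is a greedy method with reoptimization, as in sparse approximation [17], and its weights are approximate directional derivatives in the sense of Bertsekas and Mitter [3].

Section 2 fixes notation and assumptions. Section 3 presents Algorithm 1, for known $k$. Section 4 presents Algorithm 2, for unknown $k$, together with the running times. Section 5 gives conditional lower bounds, including one that rules out an extension to general linear programs. The Appendix describes the data structures.

## 2. Notation, Assumptions, and Preliminaries

A basis is a spanning tree $B$ of the network. Its basic solution $\hat x$ satisfies $A\hat x=b$ and vanishes outside $B$. Its reduced costs $\hat s=c-A^T\hat\pi$ vanish on $B$. Thus

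$$c^Tx=c^T\hat x+\hat s^Tx\qquad\text{whenever } Ax=b. \tag{1}$$

A basis is optimal if its basic solution and reduced costs are nonnegative. The words basic and nonbasic always refer to the starting basis. A solution of $Ax=b$ is represented by the list of its nonzero nonbasic entries. We assume:

**A1:** The network is connected and has no loops, and $b,c$ are integral. An integer $U\ge\max\{2,m,\|b\|_1,\|c\|_1\}$ is known, and $L=\lceil\log_2U\rceil$.

**A2:** A starting basis $B$ is given. Neither $\hat x\ge0$ nor $\hat s\ge0$ is required.

**A3:** LP has an optimal basis $B^*$ with $|B^*\setminus B|\le k$, where $1\le k\le m$.

Let $x^*$, $s^*$ and $z^*$ be the basic solution, reduced costs and objective value of $B^*$. Put $\zeta^*=z^*-c^T\hat x$. The arcs of $B^*\setminus B$ are *entering*, and those of $B\setminus B^*$ are *leaving*. All entries of $\hat x,\hat s,x^*,s^*$ are integers of absolute value at most $U$, and $|\zeta^*|\le2U^2$. Operations on $O(L)$-bit numbers take unit time. Two further assumptions are used only where stated:

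**A4:** $s^*_j>0$ for all $j\notin B^*$.

**A5:** $x^*_j>0$ for all $j\in B^*$.

To bound degrees, replace each node of degree $d$ by a path of $d$ nodes, each incident to one of the original arcs, and place the supply at one of them. The edges of these paths are *dummy* edges, with zero cost and unrestricted flow. This does not change LP. The arcs of $B$ and the dummy edges form a tree $T$ with $2m$ nodes and maximum degree at most three.

**Proposition 2.1 (Topology Trees [11]).** In $O(m)$ time one can construct a binary hierarchy of node sets, called *clusters*, with the following properties.

(i) The root is the set of all nodes, and the leaves are the single nodes. Each nonleaf cluster is the disjoint union of its two children.

(ii) Each cluster is connected in $T$. If it is not a single node, at most two edges of $T$ leave it.

(iii) Each node lies in at most $D=O(\log m)$ clusters.

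When one edge of $T$ is exchanged for another, the hierarchy is restored in $O(\log m)$ time by rebuilding $O(\log m)$ clusters. ∎

An edge is *inside* a cluster $C$ if both its ends are in $C$. The edges of $T$ leaving $C$ are its *boundary edges*, and their ends in $C$ are its *ports*. Every cluster except the root has one or two ports, one of which we call the first. With two ports, the *spine* is the path of $T$ from the first to the second. With one port the spine is empty.

Among the basic arcs inside $C$, let $\alpha(C)$, $\beta(C)$ and $\gamma(C)$ be the least values of $\hat x_e$ over the forward spine arcs, the backward spine arcs and the remaining arcs, respectively. An empty minimum is $+\infty$.

**Remark 2.1.** Suppose $Ax=b$ and no nonbasic arc with $x_j\ne0$ has an end in $C$. The circulation $x-\hat x$ can enter or leave $C$ only at the ports. It therefore carries some amount $t$ along the spine and vanishes elsewhere inside $C$. The least value of $x$ on the basic arcs inside $C$ is

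$$\min\{\alpha(C)+t,\ \beta(C)-t,\ \gamma(C)\}. \tag{2}$$

We call $C$ *consistent* if (2) is nonnegative for some $t$.

Our algorithms are given $c^T\hat x$ and the hierarchy. They consult the data only through two kinds of query.

* A *flow query* for $C$ returns $\alpha(C),\beta(C),\gamma(C)$ and the values of $\hat x$ on the boundary edges.
* A *price query* for $(C,C')$ returns a nonbasic arc of least reduced cost with tail in $C$ and head in $C'$, together with that cost, or reports that there is none. The case $C=C'$ is allowed.

A *partition* is a family of disjoint clusters covering all nodes. To *split* a member is to replace it by its children.

**Proposition 2.2.** If $Ax=b$ and $x$ has at most $q\ge1$ nonzero nonbasic entries, then $x\ge0$ can be tested with $O(qL)$ flow queries and operations.

*Proof:* Starting from the root, split until each end of the listed arcs is a cluster by itself. This creates $O(qD)$ clusters. Contracting them turns $T$ into a tree, on which conservation determines $x-\hat x$. This gives $x$ on the boundary edges and the amount $t$ for each cluster. Check the listed entries, the basic arcs that are boundary edges, and (2). ∎

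## 3. Tree-Refinement Algorithm 1

For a partition $\mathcal P$ with at least two members, the *coarse network* $H(\mathcal P)$ has the ports of the members as its nodes. It has four kinds of arcs.

* *Links*, of cost zero. Each boundary edge $e$ is a link, with lower bound $-\hat x_e$ if it is a basic arc and no bounds if it is a dummy edge. Each two-port cluster $C$ has a link from its first port to its second. This link has bounds $[-\alpha(C),\beta(C)]$ if $C$ is consistent, and no bounds otherwise. The links form a spanning tree of $H(\mathcal P)$.
* *Penalty arcs*, of cost $M=U^2+1$, one in each direction parallel to each link.
* *Pricing arcs*. If the price query for $(C,C')$ returns $j$, there is an arc of cost $\hat s_j$ from the first port of $C$ to the first port of $C'$. It *represents* $j$.
* *Bypass arcs*, of cost zero, one in each direction between the ports of each two-port cluster.

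Arcs of the last three kinds have bounds $[0,\infty)$. Circulations in $H(\mathcal P)$ model the deviation $x-\hat x$.

Links and penalty arcs are always open. Pricing and bypass arcs are *optional*. For a set $Q$ of optional arcs, let $\varphi(Q)$ be the least cost of a circulation that uses no optional arc outside $Q$. The penalty arcs ensure feasibility, so $\varphi(Q)$ is an integer or $-\infty$. A cluster is *touched* if it is inconsistent or contains an end of an arc of $Q$.

The *lift* of a circulation $f$ is the solution $x$ of $Ax=b$ that gives each represented arc the flow of its pricing arc and vanishes on all other nonbasic arcs.

Opening all optional arcs could touch every cluster, so we open them selectively. Let $f$ be an integral optimal circulation for $Q$. A *residual flow* of value $\rho$ from $u$ to $v$ is a vector $g$ on the open arcs that sends $\rho$ units from $u$ to $v$ and keeps $f+g$ within the bounds. For $u=v$ it is a circulation. Let $R(u,v,\rho)$ be the least cost of such a flow. It is finite, because of the penalty arcs and the optimality of $f$. For $\lambda>0$ put

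$$w(u,v)=\min\left\{\frac{R(u,v,\rho)+\lambda}{\rho}\ :\ \rho\in\{1,2,4,\dots\},\ \rho\le2U^2\right\}. \tag{3}$$

Let $\kappa=3k$. A sequence $a_1,\dots,a_h$ of optional arcs outside $Q$, with $1\le h\le\kappa$ and repetitions allowed, is *$\lambda$-improving* if

$$\sum_{i=1}^h\big[\operatorname{cost}(a_i)+w(\operatorname{head}a_i,\operatorname{tail}a_{i+1})\big]<0,\qquad a_{h+1}=a_1. \tag{4}$$

**Algorithm 1** $(B,k)$

**Step 0 (Initialization).** Let $\mathcal P$ consist of the two children of the root. Set $\zeta=-\infty$.

**Step 1 (Build the Coarse Network).** If $kD+1$ rounds of Steps 1–4 have been completed, report the value $c^T\hat x+\zeta$ and stop. If more than $2k$ members of $\mathcal P$ are inconsistent, report failure and stop. Otherwise build $H(\mathcal P)$, and set $Q=\emptyset$ and $\lambda=U^4$.

**Step 2 (Open Arcs).** While $4\kappa^2\lambda\ge1$:

(a) Find a $\lambda$-improving sequence, add its arcs to $Q$, and recompute $f$. Do this $2\kappa^2$ times, or until no such sequence exists.

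(b) Halve $\lambda$.

If at any time $\varphi(Q)=-\infty$, go directly to Step 4.

**Step 3 (Test the Lift).** Set $\zeta=\max\{\zeta,\varphi(Q)\}$. If the lift $x$ of $f$ is nonnegative, report $x$ and $c^Tx$ and stop.

**Step 4 (Refine).** Split each touched cluster that is not a single node. Go to Step 1.

The analysis rests on two lemmas, both under A1–A3.

**Lemma 3.1 (Opening).** Step 1 never reports failure, and Step 2 always ends with $\varphi(Q)\le\zeta^*$.

**Lemma 3.2 (Refinement).** Suppose $\varphi(Q)\le\zeta^*$ and no leaving arc is inside a touched cluster. Then $\varphi(Q)=\zeta^*$. Under A4, the lift of an optimal circulation is $x^*$.

**Theorem 3.1.** Under A1–A3, Algorithm 1 reports $z^*$. If A4 also holds, it reports $x^*$. Whether or not A3 holds, it uses $O(k^8L^4)$ queries and $O(k^{19}L^{13})$ other operations.

*Proof:* Consider the potential function

$$\Psi(\mathcal P)=\#\{(e,C):\ e\text{ is a leaving arc inside the cluster }C,\text{ and }C\text{ is contained in a member of }\mathcal P\}.$$

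Initially $\Psi\le kD$. It never increases, and it decreases in each round in which a leaving arc is inside a touched cluster. Hence among $kD+1$ rounds there is one to which Lemma 3.2 applies.

By Lemma 3.1 every round has $\varphi(Q)\le\zeta^*$. If the algorithm stops in Step 1, it therefore has $\zeta=\zeta^*$. If it stops in Step 3, then $x$ is feasible and (1) gives $c^Tx\le c^T\hat x+\varphi(Q)\le z^*$, so $x$ is optimal. Under A4 the optimal flow is unique, and Lemma 3.2 forces a stop in Step 3.

We now count the work. Step 2 halves $\lambda$ a total of $O(L)$ times. It thus makes $O(k^2L)$ searches and ends with $|Q|=O(k^3L)$. At most $2k+2|Q|$ clusters are split per round, and there are $O(kL)$ rounds. So the number of clusters that ever belong to $\mathcal P$ is at most $N=O(k^4L^2)$. If answers are retained, $O(N^2)$ queries suffice, including those of Proposition 2.2.

One search evaluates (3) by solving $O(N^2L)$ minimum cost flow problems with $O(N)$ nodes and arcs. Each takes $O(N^2\log^2N)$ operations by Orlin's algorithm [15]. Next form the matrix whose $(u,v)$ entry is the least value of $\operatorname{cost}(a)+w(\operatorname{head}a,v)$ over optional arcs $a\notin Q$ with tail $u$. A sequence satisfying (4) corresponds to a negative diagonal entry in one of its first $\kappa$ min-plus powers, and these take $O(\kappa N^3)$ operations. Since $\log N=O(L)$, the total is $O(k^3L^2\cdot N^4L^3)=O(k^{19}L^{13})$. ∎

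It remains to prove the two lemmas.

### Analysis of the Opening Step

**Proposition 3.1.** At most $2k$ members of $\mathcal P$ are inconsistent. Moreover, $H(\mathcal P)$ has an integral circulation $f^*$ of cost at most $\zeta^*$ that uses at most $\kappa$ optional arcs, each with flow at most $2U^2$.

*Proof:* Call a member *special* if it contains an end of an entering arc. There are at most $2k$ special members. Remark 2.1, applied to $x^*\ge0$, shows that all others are consistent.

Put $x^*_e-\hat x_e$ on the link of each boundary edge $e$. This respects the bounds. Its absolute value is at most the total flow on entering arcs, which is at most $kU\le U^2$. For each entering arc $j$ from $C$ to $C'$, add $x^*_j$ to the pricing arc of $(C,C')$. Since $x^*-\hat x$ is a circulation, the net flow into each cluster is now zero.

For each two-port cluster, some amount $t$ must still be carried from the first port to the second. The second port has just one boundary edge and no pricing arcs, so $|t|\le U^2$. If the cluster is not special, $t$ is the amount in Remark 2.1 and fits on the link. If it is special, give the link its feasible value nearest zero, which has absolute value at most $U$. Put the difference on one bypass arc.

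At most $k$ pricing arcs and $2k$ bypass arcs are used. Each pricing arc is a cheapest arc for its pair of clusters, so the cost is at most $\hat s^Tx^*=\zeta^*$. ∎

**Proposition 3.2.** Adding a $\lambda$-improving sequence to $Q$ decreases $\varphi(Q)$ by more than $\lambda$.

*Proof:* Let the residual flow $g_i$, of value $\rho_i$, attain $w(\operatorname{head}a_i,\operatorname{tail}a_{i+1})$. Put $\theta=(\sum_i1/\rho_i)^{-1}$. Add to $f$ the vector $\sum_i(\theta/\rho_i)g_i$, and add $\theta$ units on $a_i$ for each $i$.

The result is a circulation. The coefficients $\theta/\rho_i$ sum to one, so the bounds on the previously open arcs hold by convexity. The arcs $a_i$ have no upper bounds. By (4), the change in cost is

$$\theta\sum_i\left[\operatorname{cost}(a_i)+\frac{\operatorname{cost}(g_i)}{\rho_i}\right]<-\theta\sum_i\frac{\lambda}{\rho_i}=-\lambda.\qquad∎$$

The threshold in the next proposition does not depend on $|Q|$ or $|\mathcal P|$. This is what prevents the partition from growing geometrically.

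**Proposition 3.3.** If $\varphi(Q)-\zeta^*>2\kappa^2\lambda$, then a $\lambda$-improving sequence exists.

*Proof:* Let $F$ be the set of optional arcs outside $Q$ that are used by $f^*$, so $|F|\le\kappa$. Decompose $f^*-f$ into simple cycles with positive integer amounts, each agreeing in sign with $f^*-f$ on every arc. Arcs of $F$ are traversed forward. A cycle avoiding $F$ is a feasible direction at $f$, and so has nonnegative cost. Discard all such cycles. The rest have total cost less than $-2\kappa^2\lambda$.

Cut each remaining cycle at its arcs in $F$. Each piece is a path of open arcs, possibly empty, from the head of some $a\in F$ to the tail of the next $a'\in F$. For each ordered pair $(a,a')$, let $g_{aa'}$ be the sum of these path flows and $t_{aa'}$ their total amount. Then

$$\sum_{a'}t_{aa'}=f^*_a=\sum_{a'}t_{a'a}, \tag{5}$$

$$\sum_{a,a'}\big[t_{aa'}\operatorname{cost}(a)+\operatorname{cost}(g_{aa'})\big]<-2\kappa^2\lambda. \tag{6}$$

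On each arc, $g_{aa'}$ lies between $0$ and $f^*-f$. Hence it is a residual flow.

If $t_{aa'}>0$, then $1\le t_{aa'}\le2U^2$. Let $\rho$ be the power of two in $(t_{aa'}/2,\,t_{aa'}]$. The flow $(\rho/t_{aa'})g_{aa'}$ is a candidate in (3), so

$$t_{aa'}\,w(\operatorname{head}a,\operatorname{tail}a')\le\operatorname{cost}(g_{aa'})+2\lambda .$$

There are at most $\kappa^2$ pairs, and (6) gives

$$\sum_{a,a'}t_{aa'}\big[\operatorname{cost}(a)+w(\operatorname{head}a,\operatorname{tail}a')\big]<0.$$

By (5), $t$ is a nonnegative circulation on the complete directed graph, with loops, whose node set is $F$. Decompose it into simple cycles. One of them has negative weight, and it has at most $\kappa$ nodes. This cycle satisfies (4). ∎

*Proof of Lemma 3.1:* Proposition 3.1 excludes failure. We claim that

$$\varphi(Q)-\zeta^*\le4\kappa^2\lambda \tag{7}$$

whenever the loop condition of Step 2 is tested. For the first test, give each link its feasible value nearest zero and cancel this flow on a penalty arc. This shows $\varphi(\emptyset)\le2mUM\le3U^4$. Since $|\zeta^*|\le U^4$, (7) holds.

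After (a), the left side of (7) is at most $2\kappa^2\lambda$. This follows from Proposition 3.2 if $2\kappa^2$ sequences were found, and from Proposition 3.3 otherwise. Halving $\lambda$ therefore preserves (7). On exit, either $\varphi(Q)=-\infty$, or $\varphi(Q)-\zeta^*$ is an integer less than one. ∎

### Analysis of the Refinement Step

**Proposition 3.4.** Let $f$ be any circulation allowed by $Q$, let $x$ be its lift, and let $\nu$ be its total flow on penalty arcs. Then $x_e\ge-\nu$ for each basic arc $e$ that is not inside a touched cluster.

*Proof:* Suppose $e$ is a boundary edge. Removing it divides the clusters into two sides. The arcs of $H(\mathcal P)$ between the sides are the link $e$, its penalty arcs, and certain pricing arcs. A pricing arc crosses exactly when the arc it represents does, and in the same direction. Both $f$ and $x-\hat x$ are circulations. Hence $x_e-\hat x_e$ is the net flow of $f$ on the link and its penalty arcs. If $e$ is a basic arc, this is at least $-\hat x_e-\nu$.

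Now let $C$ be untouched, so that Remark 2.1 applies. Consistency gives $\gamma(C)\ge0$. If $C$ has two ports, its bypass arcs are closed. By the identity just proved and conservation at a port, the amount $t$ is the net flow on the link of $C$ and its penalty arcs. Thus $-\alpha(C)-\nu\le t\le\beta(C)+\nu$, and (2) is at least $-\nu$. ∎

*Proof of Lemma 3.2:* Take $f$, $x$ and $\nu$ as in Proposition 3.4. We have $\operatorname{cost}(f)=\hat s^Tx+M\nu$. Applying (1) to both $B$ and $B^*$ gives

$$\operatorname{cost}(f)-\zeta^*=\sum_{j\notin B^*}s^*_jx_j+M\nu.$$

An arc outside $B^*$ is either nonbasic, so that $x_j\ge0$, or leaving, so that $x_j\ge-\nu$. There are at most $k$ leaving arcs, and $M-kU\ge1$. Therefore

$$\operatorname{cost}(f)-\zeta^*\ge\sum_{j\notin B^*}s^*_j\max\{x_j,0\}+\nu\ge0. \tag{8}$$

This holds for every $f$, so $\varphi(Q)=\zeta^*$. For an optimal $f$, (8) gives $\nu=0$, and hence $x_j\ge0$ outside $B^*$. Under A4 it then gives $x_j=0$ outside $B^*$. Thus $x=x^*$. ∎

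## 4. Tree-Refinement Algorithm 2

When $k$ is unknown, we double a trial value and verify the answer.

**Algorithm 2** $(B)$

**Step 0 (Initialization).** Set $\bar k=1$.

**Step 1 (Trial Run).** Run Algorithm 1 with $\bar k$. If it reports a flow $x$, continue. Otherwise go to Step 4.

**Step 2 (Identify a Basis).** List $E=\{j\notin B:x_j>0\}$ and $Z=\{e\in B:x_e=0\}$. Go to Step 4 as soon as either list has more than $\bar k$ arcs.

**Step 3 (Verify).** If $B'=(B\setminus Z)\cup E$ is a basis with nonnegative reduced costs, report $E$ and $Z$ and stop.

**Step 4 (Double).** Set $\bar k=\min\{2\bar k,m\}$ and go to Step 1.

**Lemma 4.1 (Verification).** Steps 2 and 3 need $O(\bar k^2L^2)$ queries and operations.

*Proof:* Begin with the partition of Proposition 2.2 for $x$. Since $x\ge0$, an arc of $Z$ is inside a cluster exactly when (2) is zero. Split such clusters depth first. At most $D$ splits expose a further arc of $Z$ as a boundary edge, so Step 2 creates $O(\bar kL)$ clusters.

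No arc of $Z$ is now inside a cluster. Hence $B'$ is a basis exactly when $E$ and the boundary edges outside $Z$ form a spanning tree on the clusters. In that case the node potentials of $B'$ differ from $\hat\pi$ by a constant $p(C)$ on each cluster, and these constants are computed along that tree. An arc $j$ from $C$ to $C'$ has new reduced cost $\hat s_j-p(C)+p(C')$. It suffices to check the arcs of $Z$ and one price query per ordered pair of clusters. ∎

**Theorem 4.1.** Under A1–A5, Algorithm 2 finds $B^*$ without being given $k$, within the bounds of Theorem 3.1.

*Proof:* A reported basis supports the feasible flow $x$ and has nonnegative reduced costs, so it is optimal. Under A4 and A5 the optimal basis is unique. Once $\bar k\ge k$, Step 1 reports $x^*$, and A5 gives $B'=B^*$. The last trial has $\bar k<2k$, and the costs of the trials sum geometrically. ∎

We now include the cost of the queries. In the next two theorems the network is fixed, $U$ bounds all data that occur, and altered entries are supplied as a list.

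**Theorem 4.2 (Fixed Base Case).** Base data and an arbitrary basis $B$ can be preprocessed in $O(m\log m)$ time so that the following holds. For any data differing from the base data in $r$ entries, one can find

(i) $z^*$, under A1–A3 with $k$ given;

(ii) $x^*$, under A1–A4 with $k$ given;

(iii) $B^*$, under A1–A5 with $k$ unknown;

in worst-case time $O\big((r+1)^2k^8L^6+k^{19}L^{13}\big)$.

*Proof:* Enter the changes, and run Algorithm 1 or 2 using Propositions A.1 and A.2. Each query takes $O((r+1)^2L^2)$ time. Then undo the changes. ∎

Taking $r=0$ covers a single problem with a predicted basis. The total time, preprocessing included, is then $O(m\log m)+\mathrm{poly}(k,L)$.

**Theorem 4.3 (Moving Basis).** Consider a sequence of problems satisfying A1, revealed one at a time, each with an optimal basis satisfying A4 and A5. Suppose the first optimal basis is given. After $O(m\log^2m)$ preprocessing, each subsequent optimal basis is found in worst-case time

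$$O\big(\sqrt m\,(rL^4+k^8L^5)+k^{19}L^{13}\big).$$

Here $r$ counts the entries altered since the preceding problem, and $k\ge1$ is an unknown bound on the number of arcs that enter the preceding optimal basis.

*Proof:* Enter the changes, and run Algorithm 2 using Propositions A.1 and A.3. Then pass from $B$ to $B^*$ by at most $k$ single exchanges. A valid order of exchanges is read from the contracted tree of Lemma 4.1. ∎

## 5. Remarks

**Capacities.** An arc $(u,v)$ of capacity $d$ can be replaced by a new node of demand $d$, with an arc from $u$ at the original cost and an arc from $v$ at zero cost. The supply of $v$ is increased by $d$. The number of wrong basic arcs is then at most the number of original arcs whose status (basic, lower or upper) is wrong. A change of capacity alters two entries of $b$. The results therefore apply to capacitated problems.

**Dependence on $r$ and $m$.** The online matrix-vector conjecture implies the following [13]. After polynomial preprocessing of a Boolean $p\times p$ matrix $W$, one cannot answer $p$ successive Boolean queries $y^TWz$ in total time $O(p^{3-\varepsilon})$, for any fixed $\varepsilon>0$.

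**Proposition 5.1.** Under this conjecture, neither $(r+1)^2$ in Theorem 4.2 nor $\sqrt m$ in Theorem 4.3 can be replaced by a smaller power. This holds even with polynomial preprocessing and any polynomial dependence on $k$ and $L$.

*Proof:* Take nodes $\sigma,\tau,u_i,v_j$, for $1\le i,j\le p$, with supplies $p+1$, $-(p+1)$, $-1$ and $1$ respectively. Use arcs $(\sigma,u_i)$ of cost $p^2(1-y_i)$ and arcs $(v_j,\tau)$ of cost $p^2(1-z_j)$. Add middle arcs $(u_i,v_j)$ of cost $p^2(1-W_{ij})+p(i-1)+(j-1)$.

Every feasible flow is positive on all outer arcs and sends one unit through the middle. The routes from $\sigma$ to $\tau$ have distinct costs. So the optimal basis consists of the outer arcs and the middle arc of the cheapest route, and it satisfies A4 and A5. That route costs less than $p^2$ exactly when $y^TWz=1$. Each query is a run with $k=1$, $r\le2p$, $m=p^2+2p$ and $L=O(\log p)$. ∎

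**The Role of Nondegeneracy.** Theorem 4.2 finds the optimal value without A4. Doing the same for the flow would refute the triangle conjecture [1].

**Proposition 5.2.** If Theorem 4.2(ii) produced an optimal flow without A4, then triangles in a graph could be detected in nearly linear time.

*Proof:* Make three copies $v_1,v_2,v_3$ of each vertex $v$. For each ordered pair $(u,v)$ of adjacent vertices, add arcs $(u_1,v_2)$ and $(u_2,v_3)$. Add a hub with an arc to every other node, and let $B$ be this star. All costs and base supplies are zero.

For each edge $uv$, make a run with unit supply at $u_1$ and unit demand at $v_3$. No feasible flow uses the hub, so a feasible flow exhibits a common neighbor of $u$ and $v$. If there is a common neighbor, A3 holds with $k=2$. Stop each run at its time bound, check its output, and undo its changes to memory. ∎

**General Linear Programs.** Our theorems are proved only for networks, and some such restriction appears necessary.

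**Proposition 5.3.** If Theorem 4.2(iii) held for all linear programs, with nearly linear preprocessing, then the strong exponential time hypothesis would be false.

*Proof:* Given $a^1,\dots,a^p\in\{0,1\}^d$ and a query $q\in\{0,1\}^d$, minimize $p\,q^Ty+\sum_j(j-1)x_j$ subject to

$$y-\sum_ja^jx_j=(1,\dots,1)^T,\qquad\sum_jx_j=1,\qquad x,y\ge0.$$

Each feasible basis consists of all of $y$ and one $x_j$. The optimal one is nondegenerate and minimizes $q^Ta^j$. Here $k=1$ and $r\le d$. Thus $p$ runs would solve the orthogonal vectors problem in time $p\cdot\mathrm{poly}(d,\log p)$, which refutes the hypothesis [19]. ∎

**Dependence on $k$.** The degree 19 makes the algorithms impractical as they stand, and we have no lower bound near it. It remains open whether the dependence on $k$ can be made nearly linear, and whether the dependence on the magnitude of the data can be removed.

## Appendix – Some Data Structures

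A change to $r$ entries of a balanced vector $b$ is treated as at most $r$ transfers of supply between two nodes. An *update* is one such transfer, one change of cost, or one exchange of tree arcs.

**Proposition A.1.** After $O(m)$ preprocessing, a flow query or the evaluation of one reduced cost takes $O(\log m)$ time. The structure and the value $c^T\hat x$ are maintained in $O(\log m)$ time per update.

*Proof:* For each cluster, store its total supply and the signed cost of its spine. Store also the three minima of Section 2 for the tree flow in which the last port absorbs the whole supply of the cluster. If an amount $t$ enters at the first of two ports, the forward minimum increases by $t$ and the backward minimum decreases by $t$.

The spine of a parent contains either all or none of the edges of a child's spine. The flow on each boundary edge of a child is a constant plus $0$ or $\pm1$ times the parent's inflow. So the parent's record is computed in constant time from its children and the edge joining them. An update alters $O(\log m)$ records.

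Descending from the root gives the actual boundary flows and port potentials in constant time per level. This answers the queries. The change in $c^T\hat x$ under an update is determined by a constant number of flows, potentials and reduced costs. ∎

**Proposition A.2.** For a fixed basis, after $O(m\log m)$ preprocessing, a price query following $r$ changes of data takes $O((r+1)^2\log^2m)$ time.

*Proof:* Root $T$ and number its nodes in preorder. Store each nonbasic arc as the point (tail, head) in a two-dimensional range tree, weighted by its base reduced cost. A minimum over a rectangle takes $O(\log^2m)$ time. Each cluster is a union of at most three intervals.

Changing the cost of a basic arc shifts the potentials by a constant on one interval. Cut the line at the ends of these intervals, and isolate both ends of each altered nonbasic arc. A query now consists of $O((r+1)^2)$ rectangles. In each, either there is only one arc, or all reduced costs have changed equally. So the stored minimizer is still a minimizer. Evaluate these candidates by Proposition A.1. ∎

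**Proposition A.3.** After $O(m\log^2m)$ preprocessing, price queries take $O(\sqrt m\log m)$ time and updates take $O(\sqrt m\log^4m)$ time.

*Proof:* Call a cluster *heavy* if it has at least $\sqrt m$ nodes, and *light* otherwise. Clusters of equal depth are disjoint, so there are $O(\sqrt m\log m)$ heavy clusters. For each ordered pair of them, store a cheapest nonbasic arc. Initially each arc is offered to $O(\log^2m)$ pairs.

A query involving a light cluster is answered by scanning its nodes, each of which has one incident arc. In $O(\sqrt m\log m)$ time, one scan gives the cheapest arcs between that cluster and all clusters.

Call a cluster *affected* by an update if it is rebuilt, contains an end of an altered or exchanged arc, or is an ancestor of such a cluster. There are $O(\log m)$ affected clusters. On an unaffected cluster the potentials change by a constant, so entries for two unaffected clusters remain valid.

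Each affected cluster is a union of *pieces* from one family of size $O(\log m)$. This family consists of the affected single nodes and the unaffected children of affected clusters. Scan all light pieces. Cheapest arcs are then known between any two pieces, and between any piece and any unaffected heavy cluster.

There are $O(\sqrt m\log^2m)$ entries with one affected cluster, each a minimum of $O(\log m)$ known candidates. There are $O(\log^2m)$ entries with two affected clusters, each a minimum of $O(\log^2m)$ candidates. Each candidate is evaluated in $O(\log m)$ time. ∎
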